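\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\port}{\mathrm{port}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\mainmatter

\title{Network Construction with Ordered Constraints:\\ A Short Proof for Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ordered Constraints: A Short Proof for Paths}
\institute{}

\maketitle

\begin{abstract}
Huang, Janardhanan, and Reyzin showed that online network construction with ordered constraints and unit edge costs has a $2$-competitive algorithm when an optimal solution is known to be a path. Their proof follows the updates of a pq-tree with a potential function. We give a short, self-contained proof that uses neither. We describe a deterministic polynomial-time algorithm whose edges never cross when the vertices are laid out along the hidden path. It therefore adds at most $2n-3$ edges on $n$ vertices, the best possible bound for a deterministic algorithm. We also give a direct proof of their $O((\log r+\log n)\log n)$ bound on the expected competitive ratio for arbitrary graphs, with $r$ constraints chosen by an oblivious adversary.
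\end{abstract}

\section{Introduction}\label{sec:introduction}

Suppose that a rumor spreads through a network, and that we learn who heard it and in what order, but not who told whom. Everyone on the list except the first must have a neighbor earlier on the list. Huang, Janardhanan, and Reyzin~\cite{HJR} asked how to build a sparse network that explains a sequence of such lists.

Their problem, \textbf{Network Construction with Ordered Constraints}, is the following. We are given a set $V$ of $n\geq 2$ vertices. An \textbf{ordered constraint} is a list $(v_1,\dots,v_s)$ of $s\geq2$ distinct vertices, and a graph on $V$ \textbf{satisfies} it if each $v_i$ with $i\geq 2$ has a neighbor in $\set{v_1,\dots,v_{i-1}}$. Every edge costs $1$, and $\OPT$ denotes the least number of edges in a graph that satisfies all $r\geq1$ constraints.

It is convenient to break a constraint into $s-1$ \textbf{demands} $(S,v)$, where $S=\set{v_1,\dots,v_{i-1}}$ and $v=v_i$. A demand is \textbf{met} once there is an edge from $v$ to $S$. As noted in~\cite{HJR}, a graph satisfies a constraint exactly when every prefix of the constraint induces a connected subgraph. In particular, if a path satisfies a constraint, then every prefix is an interval of that path.

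In the \textbf{online} problem, each constraint must be satisfied, by irrevocably adding edges, before the next is revealed. An algorithm is $c$-\textbf{competitive} if it adds at most $c\cdot\OPT$ edges, in expectation if it is randomized. An adversary is \textbf{oblivious} if it fixes the constraints in advance.

\subsection{Past Work}\label{subsec:pastWork}

Network construction from unordered connectivity constraints was studied by Korach and Stern~\cite{KS} when the solution is a tree, and by Angluin, Aspnes, and Reyzin~\cite{AAR} in general. The latter also treated the online problem, and used the pq-trees of Booth and Lueker~\cite{BL} to handle a hidden path. Jansson, Levcopoulos, and Lingas~\cite{JLL} later considered unordered constraints of bounded size.

The closest work is that of Huang et al.~\cite{HJR}, who proved that the competitive ratio for ordered constraints on a hidden path is asymptotically $2$. Their upper bound adapts the method of~\cite{AAR}, and it is the only earlier proof we know of. It maintains a pq-tree, uses three structural observations to restrict the Booth--Lueker replacement patterns that can occur, assigns edges to these patterns, and checks a three-parameter potential against a table of nine updates. For arbitrary graphs they obtain the ratio $O((\log r+\log n)\log n)$ by rounding a fractional flow solution from~\cite{AAR}. Their paper also has results on the offline problem, on stars, and on lower bounds for arbitrary graphs, which we do not revisit.

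Two ingredients of our proof for paths are classical. Refining a set by its intersections and differences with known intervals is a standard step in testing the consecutive-ones property; see Habib et al.~\cite{HMPV}. Graphs with no crossing edges in some linear order are the outerplanar graphs~\cite{BK}, whose edge bound we use. Such graphs have also been constructed for connectivity constraints in the offline setting, with a host graph given, for example by Raman and Singh~\cite{RS}. Our algorithm for arbitrary graphs is a variant of the online set cover algorithm of Berman and DasGupta~\cite{BD}, which builds on the weight doubling of Alon et al.~\cite{AAABN}.

\subsection{Our results}\label{subsec:result}

Our main contribution is a new proof of the upper bound for paths, Theorem~6 in the arXiv version of~\cite{HJR}. In Section~\ref{subsec:paths} we show that, if some path satisfies all the constraints, then an online algorithm can avoid crossing edges \emph{in the order of that path, without knowing the order}. The bound $2n-3$ is then just the number of edges in a triangulated $n$-gon. The algorithm stores only a list of sets and one marked vertex for some of them. Its analysis consists of one invariant and one argument about a pair of edges. We also recall the matching deterministic lower bound from~\cite{HJR}.

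Before that, in Section~\ref{subsec:general}, we reprove their upper bound for arbitrary graphs against an oblivious adversary (their Theorem~2). We treat demands as set cover requests, so no flows or fractional solutions are needed. The algorithm always satisfies the constraints and need not know $r$. Here the technique is known, and we only supply a short analysis. The two sections are independent.

\section{The online problem}\label{sec:online}

Both of our algorithms process the demands of an arriving constraint in order, skipping those that are already met.

\subsection{Arbitrary graphs}\label{subsec:general}

\begin{theorem}\label{thm:general}
Against an oblivious adversary, there is a randomized online algorithm that always satisfies the constraints and has competitive ratio at most
\[
(\lceil\log_2 n\rceil+1)(2+\ln(rn))=O((\log r+\log n)\log n).
\]
\end{theorem}

\begin{proof}
Identify a demand with the set $D$ of fewer than $n$ edges that would meet it. Let $k=\lceil\log_2n\rceil$, and start with $p_e=2^{-k}$ for every possible edge $e$. While the current demand $D$ is unmet, the algorithm plays a \textbf{round}: for each $e\in D$ in turn, it tosses a coin with success probability $p_e$, adds $e$ on success, and doubles $p_e$ on failure.

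An edge takes part in at most $k+1$ rounds, since it takes part in none after it is added and its $(k+1)$st coin surely succeeds. Every round involves an edge of a fixed optimal solution. So there are at most $(k+1)\OPT$ rounds.

For each demand $D$ of the fixed input, consider all coins tossed for edges of $D$ during the whole run. Let $X_D$ be the sum of the success probabilities of those that precede the first success. Let $M$ be the exponential of the running value of this sum, reset permanently to $0$ at the first success. Then $M$ starts at $1$ and is a nonnegative supermartingale, because $(1-p)\exp(p)\leq1$. The maximal inequality gives $\Pr[X_D\geq t]\leq\exp(-t)$. As there are at most $rn$ demands, $X=\max_DX_D$ satisfies
\[
\Ex X\leq\int_0^\infty\min\set{1,\ rn\exp(-t)}\,dt=1+\ln(rn).
\]

When a round for $D$ begins, all earlier coins for edges of $D$ have failed. By the doubling rule, each $p_e$ with $e\in D$ equals $2^{-k}$ plus the sum of the probabilities of the earlier coins for $e$. The expected cost of the round, given the past, is therefore $\sum_{e\in D}p_e\leq1+X$. Summing over the rounds bounds the expected total cost by $(k+1)\OPT\cdot\Ex[1+X]$.
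\qed
\end{proof}

\subsection{Paths}\label{subsec:paths}

We begin with the lower bound. Both the statement and the adversary are from~\cite{HJR}.

\begin{theorem}\label{thm:lower}
Every deterministic online algorithm can be forced to add at least $2n-3$ edges on an instance whose optimal solution is a path with $n-1$ edges.
\end{theorem}

\begin{proof}
The adversary presents $(v_1,\dots,v_n)$, which forces every $v_i$ with $i\geq2$ to have an earlier neighbor. It then grows a path from the edge $v_1v_2$. For $i=3,\dots,n$, it chooses an end $a$ of the current path, one not adjacent to $v_i$ in the algorithm's graph if possible. It presents $(a,v_i)$ and attaches $v_i$ to the path at $a$. Either $v_i$ was already adjacent to both ends, or it gains a new earlier neighbor. In both cases it has two earlier neighbors, so the algorithm adds at least $1+2(n-2)$ edges. The final path satisfies every constraint, and it is optimal because the first constraint forces connectivity.
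\qed
\end{proof}

\begin{theorem}\label{thm:upper}
There is a deterministic polynomial-time online algorithm that, whenever some path satisfies all the constraints, adds at most $2n-3$ edges and fewer than $2\,\OPT$ edges. In particular, it is $2$-competitive when an optimal solution is a path.
\end{theorem}

We write $K+v$ and $K-u$ for $K\cup\set{v}$ and $K\setminus\set{u}$. A set $A$ \textbf{splits} $K$ if it contains some but not all vertices of $K$.

Algorithm~\ref{alg:path} keeps a list $\cL$ of sets that it knows to be intervals of the hidden path. Given a demand $(S,v)$, it uses these sets to narrow $S$ to a \textbf{block} $K$ that must contain the path neighbor of $v$ in $S$. It then joins $v$ to a vertex of $K$, called its \textbf{port}. The port of a block is chosen once and never changes. Initially $\cL$ is empty and no port is defined.

\begin{algorithm}[ht]
\caption{Serving an unmet demand $(S,v)$}
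\label{alg:path}
\begin{algorithmic}[1]
\STATE $K\leftarrow S$
\WHILE{some $A\in\cL$ splits $K$ and is not contained in $K+v$}
  \STATE $K\leftarrow K\cap A$ if $v\in A$, and $K\leftarrow K\setminus A$ otherwise
\ENDWHILE
\IF{$\port(K)$ is undefined}
  \STATE $\port(K)\leftarrow$ the vertex of $K$ listed last in the current constraint
\ENDIF
\STATE add the edge $uv$, where $u=\port(K)$
\STATE add the sets $K-u$, $K$, and $K+v$ to $\cL$
\end{algorithmic}
\end{algorithm}

Each iteration of the loop replaces $K$ by a nonempty proper subset. So the loop ends, and $u\in K\subseteq S$ shows that the new edge meets the demand.

For the analysis, fix a path that satisfies all the constraints, extend it to all of $V$ if necessary, and order $V$ along it. Intervals refer to this order, and the empty set counts as an interval. Two edges \textbf{cross} if they can be written as $ac$ and $bd$ with $a<b<c<d$.

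\begin{lemma}\label{lem:intervals}
Every set in $\cL$ is an interval.
\end{lemma}

\begin{proof}
Assume this holds when the demand $(S,v)$ is taken up. The sets $S$ and $S+v$ are prefixes of a constraint, so they are intervals. If $K+v$ is an interval and $A$ is an interval not contained in it, then both $(K+v)\cap A$ and $(K+v)\setminus A$ are intervals. Line~3 replaces $K+v$ by whichever of these contains $v$. Hence $K+v$ remains an interval throughout the loop, and so does $K=(K+v)\cap S$.

The port $u$ was the last vertex of $K$ in some constraint, now or earlier, that lists all of $K$. So $K-u$ is the intersection of $K$ with the prefix of that constraint preceding $u$, and it too is an interval.
\qed
\end{proof}

Thus, when the edge $uv$ is added, $u$ is an end of the block $K$, and $v$ lies immediately to the left or right of $K$. Consequently,
\begin{equation}\label{eq:ends}
\text{either $u$ and $v$ are consecutive, or they are the two ends of $K+v$.}
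\end{equation}

\begin{lemma}\label{lem:crossing}
No two edges added by the algorithm cross.
\end{lemma}

\begin{proof}
Suppose that the edge $uv$, with block $K$ and port $u$, is crossed by a later edge $u'v'$, with block $K'$ and port $u'$. Neither edge joins consecutive vertices. By~\eqref{eq:ends}, they join the ends of the intervals $I=K+v$ and $I'=K'+v'$, respectively. Write $\set{u,v}=\set{x,y}$, where $x\notin I'$ and $y$ lies strictly between $u'$ and $v'$. Then $y$ and $u'$ are distinct vertices of $K'$.

The sets $I$, $K$, and $K-u=I-x-y$ were in $\cL$ when the loop stopped at $K'$. Hence
\begin{equation}\label{eq:stop}
\text{if $I$, $I-x-y$, or $K$ splits $K'$, then that set is contained in $I'$.}
\end{equation}
We apply this to the three sets in turn.
\begin{enumerate}
\item The set $I$ contains $x\notin I'$, so it does not split $K'$. It contains $y\in K'$, so $K'\subseteq I-x$. In particular $u'\in I$, and since the edges cross, $v'\notin I$.
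\item The set $I-x-y$ contains $u'$ but not $y$, so it splits $K'$ and lies in $I'=K'+v'$. As $v'\notin I$ and $y\in K'$, we get $I-x\subseteq K'$. Thus $K'=I-x$.
\item The set $K=I-v$ is either $I-x$ or $I-y$. The latter contains $u'$ but not $y$, and it contains $x\notin I'$, so it is excluded by~\eqref{eq:stop}. Thus $v=x$, $u=y$, and $K=I-x=K'$.
\end{enumerate}
But then $u'=\port(K')=\port(K)=u=y$, a contradiction.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
A graph on $m\geq2$ ordered vertices with no crossing edges has at most $2m-3$ edges. This is clear for $m=2$. For $m\geq3$, place the vertices in order on a convex polygon. If $d$ of the edges are diagonals, they cut the polygon into $d+1$ pieces, each with angle sum at least $\pi$. The total angle sum is $(m-2)\pi$, so $d\leq m-3$, and at most $m$ other edges are sides.

By Lemma~\ref{lem:crossing}, the algorithm therefore adds at most $2n-3$ edges. To compare with $\OPT$, note that each constraint, and hence each added edge, lies within one component of a fixed optimal solution. A component with $m\geq2$ vertices contains at least $m-1$ edges of that solution and at most $2m-3<2(m-1)$ added edges. Summing over components shows that fewer than $2\,\OPT$ edges are added.

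Finally, Algorithm~\ref{alg:path} is called at most $2n-3$ times, so $\cL$ holds fewer than $6n$ sets, and each call makes fewer than $n$ iterations. The running time is polynomial.
\qed
\end{proof}

\begin{remark}
The ports must be remembered. On the hidden path $a<b<c<d$, the constraint $(b,c,a,d)$ makes the algorithm add $bc$, $ac$, and $ad$, and sets $\port(\set{b,c})=c$. If $(c,b,d)$ comes next, the algorithm reuses this port and adds $cd$. Choosing the port afresh would add $bd$, which crosses $ac$. The constraints $(a,b)$ and $(c,d)$ would then bring the total to $6>2\cdot4-3$ edges.
\end{remark}

\end{document}
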